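\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf Extreme values of the mass distribution associated with the maximum or minimum of finitely many copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
The pointwise maximum and minimum of $r$ copulas of dimension $n$ are quasi-copulas. We prove that the largest positive and negative masses they can place on a box have size of order $2^n\sqrt{\log r}/n^{3/2}$. This holds for $2\le r\le\exp(n^{1-\varepsilon})$, with constants depending only on $\varepsilon\in(0,1)$. Thus two copulas already produce exponentially large masses, while almost exponentially many are needed to reach the order $2^n/\sqrt n$ of arbitrary quasi-copulas.

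\section{Introduction}

An {\it $n$-quasi-copula} is a function $Q\colon[0,1]^n\to[0,1]$ which is increasing and $1$-Lipschitz in each variable, vanishes when some argument is $0$, and equals $u_i$ when all arguments other than $u_i$ are $1$. Its {\it mass} on a box $B=\prod_{i=1}^n[a_i,b_i]\subseteq[0,1]^n$ is
$$V_Q(B)=\sum_{x\in\{0,1\}^n}(-1)^{n-|x|}\,Q\bigl(a_1+x_1(b_1-a_1),\ldots,a_n+x_n(b_n-a_n)\bigr),$$
where $|x|=\sum_i x_i$. The {\it $n$-copulas} are the $n$-quasi-copulas with no negative masses.

The extreme values of $V_Q(B)$ are $-1/3$ and $1$ for $n=2$ \cite{Nelsen2002}, and $-4/5$ and $1$ for $n=3$ \cite{DeBaets2007}. \'Ubeda-Flores \cite{Ubeda2025} found that for $n=4$ they are $-9/7$ and $2$, and conjectured the lower bound $-(n-1)^2/(2n-1)$ in general. Bel\v sak {\it et al.} \cite{Belsak} disproved the conjecture, and Omladi\v c, Vuk and Zalar \cite{OVZ} solved the problem in all dimensions. The extremes have order $2^n/\sqrt n$: an upper bound of this order follows from \cite{GM}, and Example \ref{ex:large} below attains it.

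The statistical motivation given in \cite{Ubeda2025} is that pointwise bounds of sets of copulas are quasi-copulas. Every bivariate quasi-copula arises in this way \cite{Nelsen2005}, whereas in higher dimensions suprema and infima have to be combined \cite{Fernandez2011,OS}. The extremes quoted above can require very few copulas. As we shall see, the mass $-1/3$ is produced by a maximum of two copulas, and the tetravariate masses $2$ and $-9/7$ by maxima of three and four. This suggests a question which, to our knowledge, has not been studied: {\it how many copulas does it take to produce a given mass?} In other words, how large can the masses of the bounds of $r$ competing dependence models be?

We answer this up to constant factors for $r\le\exp(n^{1-\varepsilon})$. Since a box has $2^n$ vertices, only $r\le2^n$ is of interest.

The closest results we know concern functions on the discrete cube, where $2^{-n}V_Q(B)$ is, up to sign, the top Fourier coefficient. The second-difference estimates of Feldman and Vondr\'ak \cite[Section 3]{FV} bound this coefficient by $O(1/n)$ for a $[0,1]$-valued maximum of any number of nonnegative linear functions. Kane \cite{Kane} obtained the order $\sqrt{n\log r}$ for the average sensitivity of an intersection of $r$ half-spaces. As in \cite{FV}, we compare the functions that attain the maximum at neighbouring vertices. Our summation over edges and our random construction are in the spirit of \cite{Kane}. The additional difficulties are that copulas are not linear on the vertices, and that each one may depend strongly on its own set of coordinates.

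Section \ref{sec:main} contains the upper bound. Section \ref{sec:sharp} shows that it is sharp and gives examples, and Section \ref{sec:concl} lists what remains open.

\section{The mass distribution associated with the bounds of $r$ copulas}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. If $n\ge2$, $2\le r\le\exp(n^{1-\varepsilon})$, and $Q$ is the maximum or the minimum of $r$ $n$-copulas, then every $n$-box $B$ satisfies
$$|V_Q(B)|\le c_\varepsilon\,\frac{2^n\sqrt{\log r}}{n^{3/2}}.$$
\end{theorem}

We need some notation and three lemmas. In this section $\P$ and $\E$ refer to the uniform distribution on $\{0,1\}^n$. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\ldots,1)$ and $x^T=\prod_{i\in T}x_i$. The difference $\partial_if(x)$ is the value of $f$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$; it does not depend on $x_i$. A {\it $k$-face} is obtained by fixing all but $k$ coordinates, called its {\it directions}. For a face $S$, $\Delta_Sf$ is the mixed difference of $f$ on $S$ in all its directions. We omit $S$ when it is the whole cube.

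A polynomial $q(x)=\sum_T\mu(T)x^T$ is {\it admissible} if $\mu\ge0$ and $\sum_T\mu(T)\le1$. The values of a copula $C$ at the vertices of $B$ are given by an admissible polynomial, its {\it vertex polynomial}, with
\begin{equation}\label{eq:vertex}
\mu(T)=V_C(B_T),\qquad B_T=\prod_{i\in T}[a_i,b_i]\times\prod_{i\notin T}[0,a_i].
\end{equation}
Hence $V_Q(B)=\Delta G$, where $G$ is the maximum or minimum of admissible polynomials $q_1,\ldots,q_r$. Put
$$d=\lceil4\log_2n\rceil,\quad L=7\log r+2\log n,\quad \tau=\frac1{16d^2L},\quad h=6\log_2r+16d^3L.$$
We call $f$ {\it elementary} if
$$f(x)=q(x)-\sum_{i\in H}(1-x_i)\qquad\text{or}\qquad f(x)=1-q(\mathbf 1-x),$$
where $q$ is admissible of degree at most $d$ and $|H|\le6\log_2r$. In the second case we put $H=\emptyset$. Elementary functions are increasing.

The first lemma lowers the degree. It uses a variant of the density-restoring partition of \cite{GPW}.

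\begin{lemma}\label{lem:red}
There is a function $F\colon\{0,1\}^n\to[0,1]$ which is the maximum of $R$ elementary functions, $2\le R\le r^7$, and satisfies $|\Delta G|\le|\Delta F|+2^{n+1}/n^2$.
\end{lemma}

\begin{proof}
For an admissible $q$ and a set $H$ of coordinates, define
\begin{align*}
q_H^-(x)&=\sum_{|T\setminus H|\le d}\mu(T)x^{T\setminus H}-\sum_{i\in H}(1-x_i),\\
q_H^+(x)&=\sum_{|T\setminus H|\le d}\mu(T)x^{T\setminus H}+\sum_{|T\setminus H|>d}\mu(T)x^{T'},
\end{align*}
where $T'$ is a chosen $d$-element subset of $T\setminus H$. Then $q_H^-\le q\le q_H^+$ on the whole cube. We shall select at most $r^6$ pairs $(q,H)$ with $q\in\{q_1,\ldots,q_r\}$ and $|H|\le6\log_2r$. If $G$ is a maximum, let $\widetilde G$ be the maximum of $0$ and the selected $q_H^-$, and put $F=\widetilde G$. If $G$ is a minimum, let $\widetilde G$ be the minimum of the selected $q_H^+$, and put $F(x)=1-\widetilde G(\mathbf 1-x)$. A function may be repeated to ensure $R\ge2$. It suffices to obtain $\E|G-\widetilde G|\le2/n^2$.

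If $r\le n$, select the pairs $(q_s,\emptyset)$. The error is at most $r2^{-d}\le n^{-2}$.

If $r>n$, put $p=1/(rn^2)\ge r^{-3}$, and partition the cube into sets $X_1,\ldots,X_r$ with $G=q_s$ on $X_s$. As long as the remaining part of some $X_s$ has probability at least $p$, we remove a piece from it as follows. Start with $X$ equal to that remaining part and $H=\emptyset$. While some $d$-element set $T$ disjoint from $H$ satisfies $\P(x^T=1\mid X)>n^{-2}$, replace $X$ by $X\cap\{x^T=1\}$ and $H$ by $H\cup T$. If this stops after $k$ steps, then
$$pn^{-2k}\le\P(X)\le2^{-|H|}=2^{-kd}\le n^{-4k}.$$
So $n^{-2k}\ge p$, and $r^{-6}\le p^2\le\P(X)\le2^{-|H|}$. Remove the piece $X$ and select $(q_s,H)$.

The pieces are disjoint, so there are at most $r^6$ of them, and each has $|H|\le6\log_2r$. By the stopping rule, the mean of $(q_s)_H^+-(q_s)_H^-$ on a piece is at most $n^{-2}$, and this difference dominates $|G-\widetilde G|$ there. The points left over have probability at most $rp=n^{-2}$, and $|G-\widetilde G|\le1$ everywhere.
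\end{proof}

For an elementary $f$ whose polynomial $q$ has coefficients $\mu$, put
$$w_i=\sum_{T\ni i}\mu(T),\qquad w_{ij}=\sum_{T\ni i,j}\mu(T),\qquad A=H\cup\{i:w_i>\tau\}.$$
Since $q$ has degree at most $d$, we have $\sum_iw_i\le d$ and
\begin{equation}\label{eq:w}
|A|\le h,\qquad 0\le\partial_if\le\tau\ \ (i\notin A),\qquad|\partial_i\partial_jf|\le w_{ij},\qquad\sum_{i\ne j}w_{ij}\le d^2.
\end{equation}
The next lemma controls the coordinates outside $A$. Its first part is a moment argument as in \cite{JOR}, and its second part follows Chatterjee's method \cite{Chatterjee}.

\begin{lemma}\label{lem:conc}
Let $f$ be elementary, let $\lambda>0$, and put
$$K=\sum_{i\notin A}\partial_if+\sum_{i,j\notin A,\ i\ne j}|\partial_i\partial_jf|,\qquad Z=\sum_{i\notin A}(2x_i-1)\min(\partial_if,\lambda).$$
Then $\P(K>19)\le e^{-L}$. Moreover, $\E e^{\theta Z}\le e^{18\theta^2\lambda}$ whenever $\theta\ge0$ and $\theta^2\lambda\le L/2$.
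\end{lemma}

\begin{proof}
The first claim follows by Markov's inequality from
\begin{equation}\label{eq:K}
\E e^{LK}\le e^{18L}.
\end{equation}
To prove (\ref{eq:K}), note that replacing $f$ by $q$, with the same $A$, does not change the distribution of $K$. Setting $x_i=1$ for $i\in A$ then only increases $K$. We may therefore assume that $f=q$ and that no set $T$ with $\mu(T)>0$ meets $A$.

A set $T$ of size $t$ contributes $t^2$ monomials to $K$. Given $x^U=1$, each has mean at most $4\cdot2^{u-t}$, where $u=|T\cap U|$. Using $t^2\le2(t-u)^2+2u^2$, and $k^22^{-k}\le9/8$ for integers $k\ge0$, we get
$$\E(K\mid x^U=1)\le\sum_T\mu(T)\bigl(9+8|T\cap U|^2\bigr)\le9+8d\tau|U|.$$
Now $K^k$ is a nonnegative combination of monomials $x^U$ with $|U|\le kd$. Hence $\E K^{k+1}\le(9+k/(2L))\,\E K^k$, and the binomial series gives
$$\E e^{LK}\le\sum_{k\ge0}\frac{2^{-k}}{k!}\prod_{j=0}^{k-1}(18L+j)=2^{18L}\le e^{18L}.$$

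For the second claim, return to the original $f$. Put $\alpha_i=\min(\partial_if,\lambda)$ and $M(\theta)=\E e^{\theta Z}$. As $\alpha_i$ does not depend on $x_i$, we have $\E Z=0$, and so $M\ge1$. For $i\notin A$,
$$\partial_iZ=2\alpha_i+\sum_{j\notin A,\ j\ne i}(2x_j-1)\,\partial_i\alpha_j,$$
whence $\sum_{i\notin A}|\partial_iZ|\le2K$. From $|e^u-e^v|\le|u-v|(e^u+e^v)/2$ we obtain
$$M'(\theta)=\frac12\sum_{i\notin A}\E\bigl(\alpha_i\,\partial_ie^{\theta Z}\bigr)\le\frac{\theta\lambda}2\sum_{i\notin A}\E\bigl(|\partial_iZ|e^{\theta Z}\bigr)\le\theta\lambda\,\E\bigl(Ke^{\theta Z}\bigr).$$
Let $\E_\theta$ denote expectation with density $e^{\theta Z}/M$. Jensen's inequality and (\ref{eq:K}) give
$$\E_\theta(LK-\theta Z)\le\log\bigl(\E e^{LK}/M\bigr)\le18L.$$
Therefore $\E_\theta Z\le\theta\lambda\,\E_\theta K\le18\theta\lambda+(\theta^2\lambda/L)\,\E_\theta Z$. In the stated range this yields $(\log M)'=\E_\theta Z\le36\theta\lambda$, and we integrate from $0$.
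\end{proof}

Now let $F$ be a maximum of finitely many increasing functions. For each vertex $y$, fix one of them, $f_y$, with $f_y(y)=F(y)$, and define the {\it slopes} $g_i(y)=\partial_if_y(y)$. Since $f_y\le F$ everywhere, each edge $(y,y+e_i)$ satisfies
\begin{equation}\label{eq:edge}
0\le g_i(y)\le F(y+e_i)-F(y)\le g_i(y+e_i).
\end{equation}
We call $g_i(y+e_i)-g_i(y)$ the {\it jump} on the edge. The last lemma charges a third difference of $F$ to a jump. It also shows that a jump starting from a large slope need only be used when another direction has a large slope too. This will make the sum over the sizes of the slopes converge.

\begin{lemma}\label{lem:local}
Let $S$ be a $3$-face, and put $\delta=|\Delta_SF|/40$ and $\omega=\max_SF-\min_SF$. Suppose that $|\partial_i\partial_jf_y|<\delta$ on $S$ for all $y\in S$ and all directions $i\ne j$ of $S$. Then there are an edge $(y,y+e_i)$ of $S$, a direction $j\ne i$ of $S$, a vertex $z\in S$ with $z_j=y_j$, and a number $t\in[\delta,\omega]$ such that
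$$g_i(y)\le t\le g_j(z)\qquad\text{and}\qquad g_i(y+e_i)-g_i(y)\ge\delta.$$
\end{lemma}

\begin{proof}
Identify $S$ with $\{0,1\}^3$. In each direction, one of the four edges has an $F$-increment of at least $10\delta$; in particular, $\omega\ge10\delta$. Let $\gamma$ be the largest slope $g_i(y)$ with $y\in S$, $i\in\{1,2,3\}$ and $y_i=0$. By (\ref{eq:edge}), $\gamma\le\omega$.

Suppose first that $\gamma\ge\delta$, and say that $\gamma$ is attained in direction $3$. Take $t=\gamma$ and $j=3$. By (\ref{eq:edge}), each of the squares $\{z_3=0\}$ and $\{z_3=1\}$ has a vertex with $g_3(z)\ge t$. So it is enough to find a jump of at least $\delta$ in direction $1$ or $2$. Assume there is none, and let $y$ be a vertex of either square. On that square $F-f_y$ is nonnegative, vanishes at $y$, and by (\ref{eq:edge}) is less than $\delta$ at the two neighbours of $y$. Taking $(y_1,y_2)=(0,0)$ gives $\partial_1\partial_2(F-f_y)\ge-2\delta$, and taking $(y_1,y_2)=(1,0)$ gives $\partial_1\partial_2(F-f_y)\le2\delta$. Thus $|\partial_1\partial_2F|\le3\delta$ on both squares, and $|\Delta_SF|\le6\delta$, a contradiction.

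Suppose now that $\gamma<\delta$. Take $t=\delta$ and write $v=(1,1,1)$. Summing the increments of $f_v$ along a path from $v$ to $(0,0,0)$, we find
$$10\delta\le\omega\le f_v(v)-f_v(0,0,0)\le g_1(v)+g_2(v)+g_3(v)+3\delta.$$
Hence $g_i(v)\ge2\delta$ for some $i$, while $y=v-e_i$ has $g_i(y)\le\gamma<\delta$. Choose any $j\ne i$, and let $z$ be the upper end of an edge in direction $j$ with increment at least $10\delta$. Then $z_j=1=y_j$, and $g_j(z)\ge t$ by (\ref{eq:edge}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We write $\lesssim$ for an inequality up to a factor depending only on $\varepsilon$. Put $m=2+\lceil4/\varepsilon\rceil$. Since $|V_Q(B)|\le2^n$, we may assume that $n$ is large in terms of $\varepsilon$. In particular, $n\ge2m$, $h\le n^{1-\varepsilon/2}$ and $\tau\ge1/n$. It suffices to bound $\Delta F$ for the function $F$ of Lemma \ref{lem:red}. Choose the functions $f_y$ as above, and let $A_y$ be the set $A$ belonging to $f_y$.

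\smallskip
{\it Step 1: reduction to faces of small oscillation.} Call a $3$-face {\it flat} if $F$ oscillates by at most $m\tau$ on it. Let $D$ be the sum of $|\Delta_SF|$ over the flat $3$-faces, divided by the number $\binom n32^{n-3}$ of all $3$-faces. We claim that
\begin{equation}\label{eq:flat}
2^{-n}|\Delta F|\lesssim D+n^{-2}.
\end{equation}

Subdivide each $m$-face by the following rule. If a current subface has dimension at least $3$ and top vertex $y$, and one of its directions lies in $A_y$, cut it in two by fixing that coordinate. Call the $m$-face {\it exceptional} if a $2$-face is eventually produced.

An exceptional face is determined by its top vertex, the $m-2$ successive cuts and sides leading to a $2$-face, and the two remaining directions. At each cut the current top vertex is determined by the earlier choices, so there are at most $2h$ choices of direction and side. The proportion of exceptional faces is therefore at most
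$$\frac{2^n(2h)^{m-2}n^2}{\binom nm2^{n-m}}\lesssim(h/n)^{m-2}\le n^{-2},$$
and each has $|\Delta_SF|\le2^m$.

In any other $m$-face, a final subface with top vertex $y$ has dimension at least $3$ and no direction in $A_y$. By (\ref{eq:w}) and monotonicity, $F(y)-m\tau\le f_y\le F\le F(y)$ on it. So the $m$-face is a disjoint union of flat $3$-faces, and its mixed difference is a signed sum of theirs. Finally, $2^{-n}|\Delta F|$ is at most the average of $|\Delta_SF|$ over all $m$-faces, and every $3$-face lies in the same number of $m$-faces. This proves (\ref{eq:flat}).

\smallskip
{\it Step 2: the total jump.} For $\lambda>0$ and an edge $e=(y,y+e_i)$, put
$$J_\lambda(e)=\min(g_i(y+e_i),\lambda)-\min(g_i(y),\lambda)\ge0.$$
Let $Z_1,\ldots,Z_R$ be the variables of Lemma \ref{lem:conc} for our $R$ elementary functions. Collecting the terms at each vertex gives
$$2^{-n}\sum_eJ_\lambda(e)=\E\sum_{i=1}^n(2x_i-1)\min(g_i(x),\lambda)\le\E\max_sZ_s+\lambda h.$$
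By Jensen's inequality and Lemma \ref{lem:conc} with $\theta^2\lambda=(\log R)/2$, we have $\E\max_sZ_s\le(\log R+18\theta^2\lambda)/\theta=10\sqrt{2\lambda\log R}$. Hence
\begin{equation}\label{eq:jump}
2^{-n}\sum_eJ_\lambda(e)\lesssim\sqrt{\lambda\log r}+\lambda h.
\end{equation}

\smallskip
{\it Step 3: negligible faces.} Call a vertex {\it good} if $K\le19$ there for all $R$ elementary functions. By Lemma \ref{lem:conc}, the other vertices have probability at most $Re^{-L}\le n^{-2}$. The faces containing one of them contribute $\lesssim n^{-2}$ to $D$.

For a $3$-face $S$, let $\eta(S)$ be the sum of the numbers $w_{ij}$ belonging to $f_y$, over the eight vertices $y$ and the three pairs of directions of $S$. By (\ref{eq:w}), the average of $\eta(S)$ is at most $24d^2/(n(n-1))$. So the faces with $|\Delta_SF|\le40\eta(S)$ contribute $\lesssim d^2/n^2$ to $D$.

\smallskip
{\it Step 4: the remaining flat faces.} Lemma \ref{lem:local} applies to each such face $S$, and provides an edge $e=(y,y+e_i)$ together with $j$, $z$ and $t$. Let $\lambda$ be the least of the numbers $1/n,2/n,4/n,\ldots$ with $\lambda\ge2t$. Then $\lambda\le4m\tau$. Since $g_i(y)+\delta\le2t\le\lambda$, we also have
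$$|\Delta_SF|\le40J_\lambda(e).$$
We charge $S$ to the pair $(e,\lambda)$.

Fix $e$ and $\lambda>1/n$. A face charged to this pair has $g_j(z)\ge t>\lambda/4$. Its direction $k$ other than $i$ and $j$ can be chosen in at most $n$ ways. Because $z_j=y_j$, the vertex $z$ is one of the four vertices of the square through $e$ with directions $i$ and $k$. As $z$ is good, at most $h+76/\lambda$ directions $j$ satisfy $g_j(z)>\lambda/4$. Thus at most $4n(h+76/\lambda)$ faces are charged to $(e,\lambda)$. The same bound holds for $\lambda=1/n$, since $e$ lies in fewer than $n^2$ faces.

Combining this count with (\ref{eq:jump}) and Step 3, we obtain
$$n^2D\lesssim d^2+\sum_\lambda\Bigl(h+\frac1\lambda\Bigr)\Bigl(\sqrt{\lambda\log r}+\lambda h\Bigr),$$
where the sum has $\lesssim\log n$ terms. The quantities $\sqrt{(\log r)/\lambda}$ form a geometric sequence with sum $\lesssim\sqrt{n\log r}$. Each of the other three products is $\lesssim hd$, because $\lambda\le4m\tau$, $\tau\log r\le1$ and $\tau h\le2d$. Therefore
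$$n^2D\lesssim\sqrt{n\log r}+(\log r+\log n)\log^5n\lesssim\sqrt{n\log r},$$
where the last step uses $\log2\le\log r\le n^{1-\varepsilon}$. Together with (\ref{eq:flat}) and Lemma \ref{lem:red}, this proves the theorem.
\end{proof}

\section{Sharpness of the bound and examples}\label{sec:sharp}

The order in Theorem \ref{th:main} is attained for both operations and both signs.

\begin{theorem}\label{th:sharp}
Let $n\ge2$, $2\le r\le2^n$, $\sigma\in\{-1,1\}$ and $B=[1/4,1/2]^n$. There is a maximum $Q$ of $r$ $n$-copulas such that
$$\sigma V_Q(B)\ge\frac1{960}\,\frac{2^n\sqrt{\log r}}{n^{3/2}}.$$
There is also a minimum of $r$ $n$-copulas with this property.
\end{theorem}

We use the following converse of (\ref{eq:vertex}).

\begin{lemma}\label{lem:real}
An admissible polynomial with coefficients $\mu$ and total $s=\sum_T\mu(T)$ is the vertex polynomial of a copula on $\prod_i[a_i,b_i]$, provided that $\sum_i(1-b_i)\ge1-s$ and, for every $i$,
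$$\sum_{T\not\ni i}\mu(T)\le a_i,\qquad\sum_{T\ni i}\mu(T)\le b_i-a_i.$$
\end{lemma}

\begin{proof}
Spread mass $\mu(T)$ uniformly on each $B_T$. On a circle of length $1-s$, lay consecutive arcs of lengths $1-b_1,\ldots,1-b_n$. Each fits because $s\le b_i$, and together they cover the circle. Label the $i$th arc $[b_i,1]$. Divide its complement into parts of lengths $a_i-\sum_{T\not\ni i}\mu(T)$ and $b_i-a_i-\sum_{T\ni i}\mu(T)$, labelled $[0,a_i]$ and $[a_i,b_i]$. Each point of the circle now selects a box, at least one side of which is $[b_i,1]$. Spread uniformly on each such box the length of the set that selects it. The resulting measure has uniform margins, and the masses of the $B_T$ are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Choose $c_1,\ldots,c_{r-1}$ independently and uniformly among the points of $\{0,1\}^n$ of even weight. For an integer $\rho\in[0,n]$, put
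$$\Phi_\rho(x)=\max\bigl(0,\ \rho-\operatorname{dist}(x,c_1),\ldots,\rho-\operatorname{dist}(x,c_{r-1})\bigr),$$
where $\operatorname{dist}$ is the Hamming distance. For fixed $x$, the distances in the first $n-1$ coordinates are independent binomial variables with parameters $n-1$ and $1/2$. If $Y$ is their minimum, then $\min_s\operatorname{dist}(x,c_s)$ is whichever of $Y$ and $Y+1$ has the parity of $|x|$. Taking expectations over the $c_s$ gives
$$\E\,\Delta\Phi_\rho=(-1)^n2^{n-1}\sum_{u<\rho}(-1)^u\,\P(Y=u).$$
Hence, for each $t\in\{0,\ldots,n-1\}$, some $\rho\in\{t,t+1\}$ and some choice of the $c_s$ satisfy
\begin{equation}\label{eq:phi}
|\Delta\Phi_\rho|\ge2^{n-2}\,\P(Y=t).
\end{equation}
Flipping the first bit of every $c_s$ reverses the sign of $\Delta\Phi_\rho$, so both signs occur.

Let $p(u)$ and $P(u)$ be the probability function and the distribution function of the above binomial law. Let $t$ be the least integer with $P(t)\ge1/(2r)$, and put $\beta=p(t)/P(t)$. Then $t\le t_0=\lfloor(n-1)/2\rfloor$, and
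$$\P(Y=t)\ge(1-P(t-1))^{r-1}\bigl(1-e^{-(r-1)p(t)}\bigr)\ge\tfrac12\bigl(1-e^{-\beta/4}\bigr)\ge\beta/10.$$
The ratio $p(u-1)/p(u)=u/(n-u)$ increases with $u$. It follows that $p(u)/P(u)$ decreases and, by comparison with a geometric series, that $n\beta\ge n-2t\ge t_0-t+1$. If $\beta\le1/2$, then
$$\frac1{2r}>P(t-1)=P(t_0)\prod_{u=t}^{t_0}\Bigl(1-\frac{p(u)}{P(u)}\Bigr)\ge\frac12(1-\beta)^{n\beta}\ge\frac12e^{-2n\beta^2}.$$
So $\beta\ge\frac12\sqrt{(\log r)/n}$. This also holds if $\beta>1/2$, since $r\le2^n$.

Finally, consider the $r$ affine functions
$$\frac{n+|x|}{12n},\qquad\frac{n+|x|\pm(\rho-\operatorname{dist}(x,c_s))}{12n}\quad(1\le s\le r-1).$$
The coefficients of each are nonnegative with sum at most $1/4$. By Lemma \ref{lem:real}, they are vertex polynomials of copulas on $B$. Their maximum (with the plus sign) and their minimum (with the minus sign) equal $(n+|x|\pm\Phi_\rho)/(12n)$. The corresponding mass is $\pm\Delta\Phi_\rho/(12n)$, and (\ref{eq:phi}) completes the proof.
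\end{proof}

For two copulas and even $n$ there is an explicit construction with a better constant.

\begin{example}\label{ex:two}
Let $n=2k$, $\lambda=\frac{2k-1}{k(2k+1)}$ and $B=[k\lambda,(k+1)\lambda]^n$. Lemma \ref{lem:real} gives copulas $C_1$ and $C_2$ with vertex polynomials $\lambda\sum_{i\le k}x_i$ and $\lambda\sum_{i>k}x_i$. After flipping the last $k$ bits, their maximum is $\lambda\max(|x|-k,0)$ plus an affine function. Hence
$$V_{\min(C_1,C_2)}(B)=-V_{\max(C_1,C_2)}(B)=\frac{2k-1}{k(2k+1)}\binom{2k-2}{k-1}\sim\frac{2^n}{\sqrt{2\pi}\,n^{3/2}}.$$
For $n=2$ the maximum has the classical mass $-1/3$ on $[1/3,2/3]^2$. For $n=6$ the masses are $\pm10/7$. For $n=8$ the maximum has mass $-35/9$, below the bound $-49/15$ conjectured in \cite{Ubeda2025}.
\end{example}

\begin{example}
Let $n=4$. On $[1/2,1]^4$ take the polynomials $(x_1x_2+x_3x_4)/2$, $(x_1x_3+x_2x_4)/2$ and $(x_1x_4+x_2x_3)/2$. On $[3/7,6/7]^4$ take the four polynomials $\frac37x^T$ with $|T|=3$. All satisfy the conditions of Lemma \ref{lem:real}. The two maxima have the vertex values of the extremal quasi-copulas of \cite{Ubeda2025}, with masses $2$ and $-9/7$.
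\end{example}

\begin{example}\label{ex:large}
Let $1\le k<n$. At the vertices of $[1/2,1]^n$ prescribe the value $0$ if $|x|<k$, the value $1/2$ if $k\le|x|<n$, and the value $1$ if $|x|=n$. Put $0$ at the other points of $\{0,1/2,1\}^n$. Multilinear interpolation gives a quasi-copula whose mass on $[1/2,1]^n$ is
$$\frac12+\frac{(-1)^{n-k}}2\binom{n-1}{k-1}.$$
For $n=4$ and $k=2$ this is the mass $2$ just obtained from three copulas. For $k=\lfloor n/2\rfloor$ and $k=\lfloor n/2\rfloor+1$ we get masses of opposite signs and of order $2^n/\sqrt n$. By Theorem \ref{th:main}, for fixed $\varepsilon$ and large $n$, no maximum or minimum of at most $\exp(n^{1-\varepsilon})$ copulas has a mass of size even $2^n/n$.
\end{example}

\section{Conclusion}\label{sec:concl}

For fixed $\varepsilon$ and $2\le r\le\exp(n^{1-\varepsilon})$, the extreme masses of the upper and lower bounds of $r$ copulas have order $2^n\sqrt{\log r}/n^{3/2}$. In particular, two copulas fall short of arbitrary quasi-copulas by a factor of order exactly $n$, and closing this gap takes $\exp(n^{1-o(1)})$ copulas.

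We have not determined the leading constants, nor the order for values of $r$ between the range of Theorem \ref{th:main} and $2^n$. In that range Theorem \ref{th:sharp} still gives a lower bound. We also leave open whether Example \ref{ex:two} is asymptotically optimal, that is, whether the constant for $r=2$ is $1/\sqrt{2\pi}$.

\end{document}
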